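# The Cost of the Line Search in a Class of Multilevel Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

MG/Opt obtains global convergence by passing every coarse-level correction through a line search. I ask what this safeguard costs when the coarse model is accurate. I consider two levels, exact coarse solves, a strongly convex objective with condition number $\kappa$, and a coarse Hessian whose relative error is everywhere at most $\epsilon<1$. Costs are worst-case over all dimensions, with identity transfer operators, for deterministic algorithms that use the coarse model only through the MG/Opt surrogate.

With the best smoother and the best monotone line search, halving the optimality gap takes $\Theta(1+\epsilon\sqrt\kappa)$ steps. The lower bound allows Newton smoothing and exact line searches. It holds even when the coarse model is the fine model divided by $1+\epsilon$. For that model and fixed $\epsilon$, gradient smoothing with no line search needs only $O(\log\kappa)$ cycles.

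Omitting the line search can cause cycling, so I also study postponing it. For fixed $\epsilon<1/2$, a delay of $(1+o(1))\log\kappa/\log(1/(2\epsilon))$ coarse corrections is necessary and sufficient to remove the polynomial dependence on $\kappa$. For fixed $\epsilon>1/2$, no prescribed delay improves on order $\sqrt\kappa$.

## 1 Introduction

I study the multilevel algorithm MG/Opt of Nash [14] for the problem

$$\min_{x_h} f_h(x_h).$$

The algorithm alternates smoothing steps on the fine model $f_h$ with corrections computed from a coarse model $f_H$. It differs from the full approximation scheme [3] by a line search, which prevents a correction from increasing $f_h$. Because of the line search, convergence requires almost nothing of the coarse model.

It is natural to expect that such a safeguard matters only when the coarse model is poor. My question is whether this is so. If the two Hessians agree everywhere to within one percent, can the line search do serious harm?

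It can. Let $f_h$ be strongly convex with condition number $\kappa$, and let $\epsilon$ bound the relative error of the coarse Hessian. Let $Q_m$ be the worst-case number of steps that the best deterministic algorithm needs to halve the optimality gap, if it may take $m$ exact coarse corrections in succession before returning to the initial level set. Section 2 gives the precise definition, in which the transfer operators are the identity and the dimension is unrestricted. I prove the following.

- For MG/Opt itself, $Q_1=\Theta(1+\epsilon\sqrt\kappa)$, with absolute constants. For fixed $\epsilon$ this order is attainable with no coarse model. On the examples that give the lower bound, the full approximation scheme with gradient smoothing needs $O(\log\kappa)$ cycles.
- For fixed $\epsilon<1/2$, $Q_m=O(1+(2\epsilon)^{m/2}\sqrt\kappa)$, and $2\epsilon$ cannot be replaced by a smaller number.
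- For fixed $\epsilon>1/2$, $Q_m=\Theta(\sqrt\kappa)$, uniformly in $m$.

Rates of convergence for MG/Opt and its relatives are given in [1, 5, 8, 16, 17]. These are upper bounds, and I know of no earlier lower bound that isolates the effect of the line search. Postponing a descent test is the idea behind the watchdog technique [4].

An exact coarse correction is a Bregman gradient step with kernel $f_H$. For a relative smoothness constant $L$, the theory of that method allows steps up to $1/L$ [13], or below $(1+\alpha)/L$ when the kernel has symmetry coefficient $\alpha$ [2]. Here the step is $(1+\epsilon)/L$, and $\alpha$ may be arbitrarily small. Theorem 1 proves linear convergence in this range when $\epsilon<1/2$.

The lower bounds use the resisting oracle of [15], local smoothing as in [10], and a norm term that hides information at distant points as in [6]. Worst-case pairs for Bregman methods were built from nonsmooth functions in [7]. The new step is to make the error of the coarse model carry every correction into the region where the information is hidden.

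I begin with upper bounds for unconstrained problems. Lower bounds follow, first for one correction per line search and then for several. I then extend the convergence estimate to general transfer operators and convex constraints, and close with the resulting algorithm.

## 2 Unconstrained Problems

Let $I_h^H$ and $I_H^h$ be the downdate and update operators. A two-level cycle of MG/Opt has three parts.

- *Pre-smoothing:* Take $k_1$ steps of an optimization method for $f_h$, ending at $\bar x_h$.
- *Recursion:* Put $\bar x_H=I_h^H\bar x_h$ and $\bar v_H=\nabla f_H(\bar x_H)-I_h^H\nabla f_h(\bar x_h)$. Let $x_H^+$ minimize the surrogate $f_H(x_H)-\bar v_H^Tx_H$. Move along $I_H^h(x_H^+-\bar x_H)$ to a point where $f_h$ is no larger than $f_h(\bar x_h)$.
- *Post-smoothing:* Take $k_2$ further steps for $f_h$.

To separate the effect of the line search from other sources of error, I make the following assumptions.

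- **Assumption A1**: $I_h^H=I_H^h=I$, and the surrogate is minimized exactly.
- **Assumption A2**: Both models are twice continuously differentiable, and $I\preceq\nabla^2f_h\preceq\kappa I$ everywhere.
- **Assumption A3**: $(1-\epsilon)\nabla^2f_H\preceq\nabla^2f_h\preceq(1+\epsilon)\nabla^2f_H$ everywhere, where $0<\epsilon<1$.

Other transfer operators are treated in Section 5. I write $f=f_h$, $\phi=f_H$, $\psi=\phi-f$, and $\rho=2\epsilon$. The minimizer of $f$ is $x_*$, and $f_*=f(x_*)$. The surrogate built at $x$ has a unique minimizer $Tx$, determined by

$$\nabla\phi(Tx)=\nabla\psi(x). \tag{1}$$

To measure work, fix $m\ge1$. An algorithm knows $\epsilon$, $\kappa$, and a starting point $x^0$, and can make two kinds of query.

- A *fine query* names a line. It returns $f$ and all its derivatives at every point of the line.
- A *recursion query* names a point $\bar x$ and returns $f(\bar x)$. If $f(\bar x)\le f(x^0)$, it also returns $T\bar x,\ldots,T^m\bar x$, together with $f$ and its derivatives at those points.

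All other computation is free. Let $Q_m=Q_m(\epsilon,\kappa)$ be the least number of queries with which some deterministic algorithm finds a point $x$ satisfying

$$f(x)-f_*\le\tfrac12\,[f(x^0)-f_*], \tag{2}$$

for every pair of models satisfying A1–A3 in every dimension.

MG/Opt corresponds to $m=1$. With a standard line search or trust-region smoother, a cycle takes at most $k_1+k_2+2$ queries, after one initial query. The non-monotone line search of [9], suggested as an option in [14], is also covered, since its iterates remain in the initial level set. A recursion query is counted once, although carrying it out requires $m$ coarse solves and $m$ fine gradients.

The map $T$ can increase $f$, so my first goal is a merit function that it decreases. Translate so that $x_*=0$ and $f_*=0$. Adding an affine function to $\phi$ does not change $T$, so I may assume that $\psi(0)=0$ and $\nabla\psi(0)=0$. Suppose that $\rho<1$, and put $\omega=2f-\phi$. Then $\nabla^2\omega\succeq(1-\rho)I$. With $g=\nabla\phi(x)$, define

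$$V_1(x)=\max_u\,[g^Tu-\phi(u)],\qquad V_2(x)=\max_u\,[-g^Tu-\omega(u)],\qquad V=V_1+V_2. \tag{3}$$

Both terms are finite and nonnegative. The first maximum is attained at $u=x$.

**Theorem 1** *Assume A1–A3 and $\rho=2\epsilon<1$. Then for every $x$,*

$$V(Tx)+(1-\rho)[f(Tx)-f_*]\le\rho V(x). \tag{4}$$

*Moreover, with $r=\nabla f(x)$, for every $m\ge1$,*

$$f(T^mx)-f_*\le\frac{\rho^m}{(1-\rho)^3}\,\|r\|\,\bigl(4\|x-x_*\|+\rho\|r\|\bigr). \tag{5}$$

**Proof.** I use the normalization above. By A3 the functions $q_\pm=\epsilon\phi\pm\psi$ are convex. They satisfy

$$q_++\epsilon\omega=\phi-(1-\rho)f,\qquad q_-+\epsilon\omega=\omega-(1-\rho)f.$$

Let $g^+=\nabla\phi(Tx)=\nabla\psi(x)$. Convexity gives, for all $u$,

$$(\epsilon g\pm g^+)^T(u-x)\le q_\pm(u)-q_\pm(x). \tag{6}$$

Put $\delta_\pm=(\epsilon g\pm g^+)^Tx-q_\pm(x)$, so that $\delta_++\delta_-=\rho V_1(x)$. Then (6) can be written as

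$$\begin{aligned}
(g^+)^Tu-\phi(u)&\le\delta_++\epsilon[-g^Tu-\omega(u)]-(1-\rho)f(u),\\
-(g^+)^Tu-\omega(u)&\le\delta_-+\epsilon[-g^Tu-\omega(u)]-(1-\rho)f(u).
\end{aligned} \tag{7}$$

The bracket is at most $V_2(x)$. Take $u=Tx$ in the first line, and let $u$ maximize the left side in the second. Adding the two lines and using $f\ge0$ gives (4).

Since $g=g^++r$, the bracket is also at most $V_2(Tx)+\|r\|\|u\|$. Since $f(u)\ge\frac12\|u\|^2$,

$$\epsilon\|r\|\|u\|\le\frac{1-\rho}{2}f(u)+\frac{\epsilon^2\|r\|^2}{1-\rho}.$$

The same choices of $u$ in (7) now give

$$V(Tx)+\frac{1-\rho}{2}f(Tx)\le\rho V_1(x)+\rho V_2(Tx)+\frac{\rho^2\|r\|^2}{2(1-\rho)}.$$

Convexity of $f-(1-\epsilon)\phi$ implies $(1-\epsilon)V_1(x)\le r^Tx-f(x)$, so $V_1(x)\le2\|r\|\|x\|$. Using $V_2\le V$, I obtain

$$2V(Tx)+f(Tx)\le\frac{\rho\|r\|(4\|x\|+\rho\|r\|)}{(1-\rho)^2}.$$

This proves (5) for $m=1$. For $m\ge2$, combine it with $(1-\rho)f(T^mx)\le\rho^{m-1}V(Tx)$, which follows from (4). □

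Estimate (5) calls for a smoother that reduces the gradient. I use the following result of Kim and Fessler [12]. If $F$ is convex, has a minimizer, and has an $L$-Lipschitz gradient, then their method OGM-G uses $K$ gradient evaluations to produce a point $x^K$ with

$$\|\nabla F(x^K)\|^2\le\frac{4L\,[F(x^0)-\min F]}{(K+1)^2}.$$

**Theorem 2** *For all $0<\epsilon<1$, $\kappa\ge1$, and $m\ge1$, we have $Q_m\le3\lceil3\sqrt\kappa\,\rceil$. If $\rho=2\epsilon<1$, then also*

$$Q_m\le1+3\left\lceil\frac{36\,\rho^{(m+1)/2}\sqrt\kappa}{(1-\rho)^3}\right\rceil.$$

**Proof.** Let $\Delta=f(x^0)-f_*$, let $N\ge1$ be an integer, and put $\nu=\kappa/N^2$. Apply $3N$ steps of OGM-G to $F(x)=f(x)+\frac\nu2\|x-x^0\|^2$, and call the result $\bar x$. Since $4(\kappa+\nu)\le9N^2\nu$,

$$\|\nabla F(\bar x)\|^2\le\nu\,[F(x^0)-\min F]\le\nu\Delta.$$

Strong convexity gives $F(\bar x)-\min F\le\|\nabla F(\bar x)\|^2/(2\nu)$, and hence $F(\bar x)\le F(x^0)$. It follows that

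$$f(\bar x)\le f(x^0),\qquad \nu\|\bar x-x^0\|^2\le2\Delta,\qquad \|\bar x-x_*\|^2\le2\Delta.$$

In particular $\|\nabla f(\bar x)\|\le(1+\sqrt2)\sqrt{\nu\Delta}\le3\sqrt{\kappa\Delta}/N$.

If $N=\lceil3\sqrt\kappa\,\rceil$, then $f(\bar x)-f_*\le\frac12\|\nabla f(\bar x)\|^2\le\Delta/2$. This is the first bound.

For the second, make a recursion query at $\bar x$, and put $\tau=3\rho^{(m+1)/2}\sqrt\kappa/N$. Since $\rho^m\le\rho^{(m+1)/2}$, estimate (5) gives

$$f(T^m\bar x)-f_*\le\frac{4\sqrt2\,\tau+\tau^2}{(1-\rho)^3}\,\Delta.$$

This is at most $\Delta/2$ once $\tau\le(1-\rho)^3/12$. □

### 2.1 Omitting the Line Search

The simplest coarse model allowed by A3 is $\phi=f/(1+\epsilon)$. For this model (1) becomes

$$\nabla f(Tx)=-\epsilon\nabla f(x). \tag{8}$$

A gradient step with step length at most $2/\kappa$ does not increase $\|\nabla f\|$. With this smoother and no line search, $j$ cycles therefore multiply the gradient norm by at most $\epsilon^j$, and

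$$f(x^j)-f_*\le\kappa\,\epsilon^{2j}\,[f(x^0)-f_*]. \tag{9}$$

With other smoothers, omitting the line search can be fatal for every $\epsilon>0$. In the plane, consider the four affine functions

$$x_1-1,\qquad-\epsilon(x_1+\tfrac12),\qquad x_2-1,\qquad-\epsilon(x_2+\tfrac12)$$

and the points $p_1=(1,0)$, $p_2=(-1,1)$, $p_3=(0,1)$, $p_4=(1,-1)$. The $i$th function is strictly the largest at $p_i$. For small $\mu>0$ this remains true after $\frac\mu2\|x-p_i\|^2$ is added to the $i$th function. Let $f$ be the maximum of the resulting functions, convolved with a narrow radial mollifier and divided by $\mu$. Then A2 holds for some $\kappa$, and $\mu\nabla f(p_i)$ is the gradient of the $i$th affine function.

By (8), $Tp_1=p_2$ and $Tp_3=p_4$. Steepest descent with exact minimization takes $p_2$ to $p_3$ and $p_4$ to $p_1$. Thus unit corrections alternating with this smoother cycle forever.

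## 3 One Correction per Line Search

I first describe the smoothing used in both lower bounds. Let $w$ be convex and $L$-Lipschitz, and let $\sigma>0$. Form the Moreau envelope

$$y\mapsto\min_u\,\bigl[w(u)+(L/\sigma)\|u-y\|^2\bigr],$$

and convolve it with a fixed smooth radial probability density supported in the ball of radius $\sigma/2$. Call the result $\tilde w$.

The minimizing $u$ lies within $\sigma/2$ of $y$, and the gradient of the envelope at $y$ is a subgradient of $w$ at $u$. This gives the following properties, in which $\mathcal B$ is the closed ball of radius $\sigma$ about $y$.

- **(S1)** $\tilde w$ is convex and infinitely differentiable, and $\nabla^2\tilde w\preceq(2L/\sigma)I$.
- **(S2)** $\tilde w(y)$ lies between the minimum and maximum of $w$ on $\mathcal B$. Also $\nabla\tilde w(y)$ lies in the closed convex hull of the subgradients of $w$ on $\mathcal B$.
- **(S3)** For fixed $L$ and $\sigma$, the value $\tilde w(y)$ depends only on the restriction of $w$ to $\mathcal B$.

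Now fix an integer $n\ge1$ and a number $M\ge8\sqrt n$. The variables are $y=(x,z)$ with $x\in\mathbb R^{(m+2)n}$; the block $z$ is needed only in Section 4. The starting point is $y=0$. For $1\le k\le n$ and orthonormal vectors $v_1,\ldots,v_k$ in the $x$-space, let

$$w_k(y)=\max\Bigl\{\|y\|-4,\ \max_{i\le k}\bigl(Mv_i^Ty-i/n\bigr)\Bigr\}.$$

Smooth this function with $L=M$ and $\sigma=1/(4nM)$. Then $\nabla^2\tilde w_k\preceq8nM^2I$. Each term of the maximum varies by at most $1/(4n)$ over a distance $\sigma$, so (S3) has the following consequence.

- **(S4)** Terms that are at least $1/n$ below $w_k(y)$ at $y$ can be deleted without changing $\tilde w_k$ near $y$.

Put $b=1/(1+\epsilon)$. The models will have the form

$$f_k=\tfrac12\|y\|^2+\tilde w_k+E,\qquad\phi_k=b\,\tilde w_k+E'. \tag{10}$$

Here $E$ and $E'$ are smooth functions that do not depend on $k$ or on the $v_i$, and $E$ is nonnegative and vanishes for $\|y\|\le2$. Let $T_k$ be the map (1) for this pair. Call $\bar y$ *admissible* if $v_k^T\bar y=0$ and $f_k(\bar y)\le f_k(0)$.

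**Lemma 3** *Suppose that the pairs (10) satisfy A1–A3.*

*(a) If $\bar y$ is admissible, then $\|\bar y\|<2$ and $\nabla\tilde w_k(\bar y)=\beta u$, where $\beta\ge M/\sqrt n$ and $u$ is a unit vector that is a nonnegative combination of $v_1,\ldots,v_k$.*

*(b) Suppose that $\|T_k^j\bar y\|\ge4$ for $1\le j\le m$, for every $k$, every choice of the $v_i$, and every admissible $\bar y$. Then every deterministic algorithm that makes fewer than $n$ queries fails to achieve (2) on some pair $(f_n,\phi_n)$.*

**Proof.** By (S2), $f_k(0)<0$, and

$$\tilde w_k(y)\ge-5/4\quad\text{whenever }v_k^Ty=0. \tag{11}$$

An admissible point therefore has $\|\bar y\|^2<5/2$. At such a point the norm term is below $-2$ and the $k$th affine term is at least $-1$. By (S4) and (S2), $\nabla\tilde w_k(\bar y)$ is a convex combination of the vectors $Mv_i$. This proves (a).

For (b), I may assume that exactly $n-1$ queries are made. When the $k$th query is posed, choose $v_k$ orthogonal to the earlier $v_i$, to all points and lines named in queries $1,\ldots,k$, and to all points $T_i^j\bar y$ already returned. Answer the query using $(f_k,\phi_k)$. Choose $v_n$ in the same way, and also orthogonal to the output. Each completed query adds at most $m+2$ linear conditions, so these choices are possible.

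I claim that all the answers are correct for $(f_n,\phi_n)$. Let $y$ be the origin, the point named in query $k$, or a point of the line named in that query. Then $v_i^Ty=0$ for all $i\ge k$. Each affine term with $i>k$ is at least $1/n$ below the $k$th, so $\tilde w_n=\tilde w_k$ near $y$ by (S4). This settles the fine queries and the test $f(\bar y)\le f(0)$.

If the test succeeds, $\bar y$ is admissible. At $y=T_k^j\bar y$ the norm term is then nonnegative, while the affine terms with $i>k$ equal $-i/n$. Again $\tilde w_n=\tilde w_k$ near $y$. The returned points therefore satisfy (1) for $(f_n,\phi_n)$. Since (1) has a unique solution, the claim follows.

By (11), the output has $f_n\ge-5/4$. The point $y^\circ=-(4/M)\sum_{i\le n}v_i$ has norm at most $1/2$, so

$$\min f_n\le f_n(y^\circ)\le\tfrac18-\tfrac72+\tfrac14<-3.$$

Since $f_n(0)<0$, condition (2) would require a value below $-3/2$. □

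**Theorem 4** *For all $0<\epsilon<1$ and $\kappa\ge1$,*

$$Q_1\ge\lfloor\epsilon\sqrt\kappa/23\rfloor.$$

*This bound holds even if the models are restricted to infinitely differentiable pairs with $f_H=f_h/(1+\epsilon)$. Consequently $Q_1=\Theta(1+\epsilon\sqrt\kappa)$, with absolute constants.*

**Proof.** Let $n=\lfloor\epsilon\sqrt\kappa/23\rfloor$, and suppose that $n\ge1$. Take $M=8\sqrt n/\epsilon$, $E=0$, and $E'=\frac b2\|y\|^2$. Then $\phi_k=bf_k$, so A3 holds. Assumption A2 holds because

$$1+8nM^2=1+512\,n^2/\epsilon^2\le(23n/\epsilon)^2\le\kappa.$$

Let $\bar y$ be admissible, with $\beta$ and $u$ as in Lemma 3(a), and let $y=T_k\bar y$. By (8),

$$y+\nabla\tilde w_k(y)=-\epsilon(\bar y+\beta u).$$

Since $u^Tv_i\ge0$ and the norm term is 1-Lipschitz, (S2) gives $u^T\nabla\tilde w_k(y)\ge-1$. Hence

$$u^Ty\le1+2\epsilon-\epsilon\beta\le-5.$$

Lemma 3(b) now gives $Q_1\ge n$.

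At least one query is always needed, since no single point satisfies (2) for both of the functions $\frac12(x\pm1)^2$ with $x^0=0$. The matching upper bound comes from Theorem 2: use its second bound if $\epsilon\le1/4$, and its first bound otherwise. □

For fixed $\epsilon$, Theorem 4 and (9) differ exponentially on the same models. The reason is that the gradient is large at every point that the smoother can reach in time. By (8) the correction overshoots. A second correction would reduce the overshoot, but it would have to be computed at a point that the line search rejects.

It matters here that the surrogate is the standard one and is minimized exactly. The theorem says nothing about inexact solves or about the trust-region surrogate in [14]. Nor does it cover scaling the fine gradient before the surrogate is built, as is done in nonlinear multigrid [11]. With the scale factor $1/(1+\epsilon)$, consecutive corrections decrease $f$ and converge at the rate $2\epsilon/(1+\epsilon)$ [13, Theorem 3.1]. Scaling the gradient and scaling the correction are the same operation for quadratic models, but in general their costs are exponentially different.

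## 4 Several Corrections per Line Search

I now show that the factor $2\epsilon$ in Theorem 2 is the right one. Lemma 3 still applies, but the corrections must be kept away from the origin for $m$ steps. The variables $z$ serve this purpose.

**Theorem 5** *Let $0<\epsilon<1$, and let $0<\theta\le1$ with $\theta<2\epsilon$. There is a constant $c>0$, depending only on $\epsilon$ and $\theta$, such that for all $m\ge1$ and $\kappa\ge1$,*

$$Q_m\ge\lfloor c\,\theta^{m/2}\sqrt\kappa\rfloor.$$

**Proof.** Define

$$\eta=\frac{2-\theta/\epsilon}{4}\in(0,\tfrac12),\qquad\gamma=1-\eta,\qquad B=\frac2{1-\epsilon},\qquad s=\frac{4(B+2)}{\eta^2},$$

$$d_j=\frac{\theta^{j-m}s^2}{\epsilon\eta}\quad(1\le j\le m),\qquad R=\sqrt{d_1}\ge s.$$

The $d_j$ are nonincreasing, and for $j<m$,

$$(d_{j+1}+s^2)/\epsilon=(2-4\eta)d_j+\eta d_m\le(2-3\eta)d_j. \tag{12}$$

*Auxiliary functions.* Let $z=(z_2,\ldots,z_m)$. For $j\ge2$, let $p_j$ be the point with $z_j=s$ and all other coordinates zero. Put

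$$Y_0=\{0\},\qquad Y_1=\{(x,0):\|x\|\ge R\},\qquad Y_j=\{p_j\}\quad(2\le j\le m).$$

Let $G_1=2R\|x\|-d_1$ and $\Gamma_{m+1}=0$. For $2\le j\le m$ let

$$G_j=\frac{d_j}{s}\Bigl(z_j-\sum_{i>j}\gamma^{i-j}z_i\Bigr),\qquad\Gamma_j=G_j+sz_j.$$

Define the convex functions

$$\ell_j^\pm=G_j-\gamma d_j\pm\Gamma_{j+1}/\epsilon,\qquad A^\pm=\max\{0,\ell_1^\pm,\ldots,\ell_m^\pm\}.$$

I claim that

$$\ell_j^\pm\ge\eta d_j\ \text{ on }Y_j,\qquad\ell_j^\pm\le-\eta d_j\ \text{ on }Y_i\text{ for }i\ne j. \tag{13}$$

If $i\le j$, then $\Gamma_{j+1}$ vanishes on $Y_i$. Moreover $G_j\ge d_j$ on $Y_j$, and $G_j\le0$ on $Y_i$ for $i<j$. As $\gamma>\eta$, this proves (13) for $i\le j$. If $i=j+t$ with $t\ge1$, then $G_j(p_i)\le-\gamma^td_j$, and (12) gives $|\Gamma_{j+1}(p_i)|/\epsilon\le\gamma^{t-1}(2-3\eta)d_j$. Hence

$$\ell_j^\pm(p_i)/d_j\le-\gamma+\gamma^{t-1}(1-2\eta)\le-\eta,$$

which completes the proof of (13).

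The Lipschitz constant of $G_j$ is at most $d_j/(\eta s)$. By (12), that of $\Gamma_{j+1}/\epsilon$ is at most $2d_j/(\eta s)$. So $\ell_j^\pm$ varies by at most $\frac34\eta d_j$ over a distance $B+2$. By (13), $A^\pm=\ell_j^\pm$ within that distance of $Y_j$ for $j\ge1$, and $A^\pm=0$ within that distance of the origin.

Smooth $A^\pm$ with $L=d_1$ and $\sigma=1$. The functions $\tilde A^\pm$ are nonnegative and vanish for $\|y\|\le B+1$. Smoothing changes an affine function only by a constant. It changes $\ell_1^\pm$ into $\chi(\|x\|)\pm\Gamma_2/\epsilon$ plus a constant, where $\chi$ is $2R$-Lipschitz and is the same for both signs. By (S3), within distance $B$ of $Y_j$,

$$\begin{aligned}
\tfrac\epsilon2\nabla(\tilde A^+-\tilde A^-)&=\nabla\Gamma_{j+1}&&(j\ge1),\\
\tfrac12\nabla(\tilde A^++\tilde A^-)&=\nabla G_j&&(j\ge2).
\end{aligned} \tag{14}$$

*The models.* Let $n=\lfloor\epsilon\sqrt\kappa/(23R)\rfloor$. This has the form stated in the theorem, and I may assume that $n\ge1$. Take $M=8R\sqrt n/\epsilon$ and

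$$\begin{aligned}
f_k&=\tfrac12\|y\|^2+\tilde w_k+\tfrac{1-\epsilon}2\tilde A^++\tfrac{1+\epsilon}2\tilde A^-,\\
\phi_k&=\tfrac12\|y\|^2+b\,\tilde w_k+\tfrac12\tilde A^++\tfrac12\tilde A^-.
\end{aligned}$$

These have the form (10). Assumption A3 holds term by term, and A2 holds because $1+8nM^2+2R^2\le(23Rn/\epsilon)^2\le\kappa$. Their difference is

$$\psi_k=-\epsilon b\,\tilde w_k+\tfrac\epsilon2(\tilde A^+-\tilde A^-).$$

Let $\bar y$ be admissible, and put $y_j=T_k^j\bar y$. I will show by induction that

$$\operatorname{dist}(y_j,Y_j)\le B,\qquad\|\nabla\tilde w_k(y_j)\|\le B\qquad(1\le j\le m). \tag{15}$$

*The first correction.* By Lemma 3(a), $\nabla\psi_k(\bar y)=-\epsilon b\beta u$ with $\epsilon b\beta\ge4R$. Consider the points $-tu\in Y_1$ with $t\ge R$. All affine terms of $w_k$ are negative there, so by (S4), $\tilde w_k$ agrees locally with a radial 1-Lipschitz function. Also $\frac12(\tilde A^++\tilde A^-)$ agrees locally with $\chi(\|x\|)$ up to a constant. Therefore

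$$\nabla\phi_k(-tu)=-\pi(t)u,\qquad|\pi(t)-t|\le1+2R,$$

for a continuous function $\pi$. Since $\pi(R)\le4R$ and $\pi(t)\to\infty$, there is a $t\ge R$ with $\pi(t)=\epsilon b\beta$. Then $y_1=-tu$, and (15) holds for $j=1$.

*The later corrections.* Let $2\le j\le m$, and assume (15) for $j-1$. By (14),

$$\nabla\psi_k(y_{j-1})=\nabla G_j+p_j-\epsilon b\nabla\tilde w_k(y_{j-1}).$$

Let $y$ be the unique solution of $y+b\nabla\tilde w_k(y)=p_j-\epsilon b\nabla\tilde w_k(y_{j-1})$. Then

$$(y-p_j)+b\,[\nabla\tilde w_k(y)-\nabla\tilde w_k(p_j)]=-b\,[\nabla\tilde w_k(p_j)+\epsilon\nabla\tilde w_k(y_{j-1})].$$

By (S4) and (S2), $\|\nabla\tilde w_k(p_j)\|\le1$, so the right side has norm at most $b(1+\epsilon B)$. The two vectors on the left have a nonnegative inner product, by convexity. Each of them therefore obeys the same bound. Thus

$$\|y-p_j\|\le1+\epsilon B\le B,\qquad\|\nabla\tilde w_k(y)\|\le2+\epsilon B=B.$$

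Now (14) applies at $y$ and gives $\nabla\phi_k(y)=\nabla\psi_k(y_{j-1})$. Hence $y=y_j$, and (15) is proved.

It follows that $\|y_j\|\ge s-B\ge4$ for $1\le j\le m$. Lemma 3(b) gives $Q_m\ge n$. □

There are two regimes. If $\epsilon>1/2$, one can take $\theta=1$, and Theorems 2 and 5 give $Q_m=\Theta(\sqrt\kappa)$ uniformly in $m$.

If $\epsilon<1/2$ is fixed, the critical delay is

$$m_*=\frac{\log\kappa}{\log(1/(2\epsilon))}.$$

For $m\ge m_*$, Theorem 2 bounds $Q_m$ independently of $\kappa$. For $m\le(1-\delta)m_*$ with fixed $0<\delta<1$, Theorem 5 with $\theta$ close to $2\epsilon$ gives $Q_m\ge\kappa^{\delta/3}$ for all large $\kappa$.

At $\epsilon=1/2$, Theorem 5 shows that a delay of order $\log\kappa$ is insufficient. I have not determined whether a longer delay suffices at that value.

## 5 Transfer Operators and Constraints

The lower bounds do not require the two levels to have the same dimension. One can append variables $x'$, take $f_h(y,x')=f(y)+\frac12\|x'\|^2$, start at $x'=0$, and let the downdate operator discard $x'$. Every query to the enlarged problem can be answered by one query to the original pair.

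For the convergence estimate, consider

$$\min_{x_h} f_h(x_h)\quad\text{subject to}\quad a_h(x_h)=0,\quad c_h(x_h)\le0.$$

Given $\bar x_h$, put $y_0=I_h^H\bar x_h$ and $X(y)=\bar x_h+I_H^h(y-y_0)$. I make the following assumptions.

- **Assumption B1**: $(I_H^h)^T=C_II_h^H$ with $C_I>0$.
- **Assumption B2**: The feasible set is closed and convex, and contains $\bar x_h$. The surrogate is minimized exactly over $\Omega=\{y:X(y)\text{ is feasible}\}$.
- **Assumption B3**: The functions $f(y)=f_h(X(y))/C_I$ and $\phi=f_H$ satisfy A2 and A3, with $\rho=2\epsilon<1$.

By B1, $\nabla f(y)=I_h^H\nabla f_h(X(y))$. With $\psi=\phi-f$ as before, successive corrections are given by

$$y_{j+1}=\arg\min_{y\in\Omega}\,[\phi(y)-\nabla\psi(y_j)^Ty]. \tag{16}$$

The first of these is the constrained recursion step of [14] in the following case: the constraints are affine, their transfer operators are the identity, $C_I=1$, and each coarse Jacobian is the fine Jacobian times $I_H^h$. The multiplier terms in the surrogate then cancel.

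**Theorem 6** *Assume B1–B3, and let $f_*=\min_\Omega f$. Then for every $m\ge1$,*

$$f(y_m)-f_*\le\frac{6\kappa\rho^m}{(1-\rho)^2}\,[f(y_0)-f_*].$$

**Proof.** Normalize as in Section 2, with the constrained minimizer at the origin. Then $\nabla\phi(0)=\nabla\omega(0)=\nabla f(0)$, and $\nabla f(0)^Tu\ge0$ for $u\in\Omega$. Hence $f(u)\ge\frac12\|u\|^2$ and $\omega(u)\ge\frac{1-\rho}2\|u\|^2$ on $\Omega$.

Put $g_0=\nabla\phi(y_0)$ and $g_{j+1}=\nabla\psi(y_j)$. For every $j\ge0$,

$$[g_j-\nabla\phi(y_j)]^T(u-y_j)\le0\qquad(u\in\Omega).$$

This is trivial for $j=0$, and otherwise is the optimality condition for (16). Define $V^j=V_1^j+V_2^j$ by (3), with $g=g_j$ and with the maxima taken over $\Omega$. The last inequality shows that the first maximum is attained at $y_j$. It also shows that (6) holds for $u\in\Omega$, with $x=y_j$, $g=g_j$, and $g^+=g_{j+1}$. The derivation of (4) therefore gives

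$$V^{j+1}+(1-\rho)f(y_{j+1})\le\rho V^j,$$

and so $(1-\rho)f(y_m)\le\rho^mV^0$.

It remains to bound $V^0$. Since $\nabla^2\phi\preceq2\nabla^2f\preceq2\kappa I$, we have $V_1^0\le\kappa\|y_0\|^2\le2\kappa f(y_0)$ and

$$\|g_0-\nabla\phi(0)\|^2\le4\kappa\,[\phi(y_0)-\nabla\phi(0)^Ty_0]\le8\kappa f(y_0).$$

For $u\in\Omega$, $-g_0^Tu\le\|g_0-\nabla\phi(0)\|\,\|u\|$. Hence $V_2^0\le4\kappa f(y_0)/(1-\rho)$, and $V^0\le6\kappa f(y_0)/(1-\rho)$. □

Here $f_*$ corresponds to the best feasible point that any coarse correction from $\bar x_h$ could reach. The theorem measures how nearly that point is found. Errors outside the range of $I_H^h$ remain the task of the smoother.

Iteration (16) is invariant under linear changes of the coarse variables. The identity matrix in A2 can therefore be replaced in B3 by any fixed positive definite matrix, so that $\kappa$ need only measure how much the Hessian varies from point to point.

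## 6 Summary of the Delayed Algorithm

The analysis leads to the following two-level cycle, which is MG/Opt when $m=1$. In the constrained case I assume that the smoother maintains feasibility.

- *Pre-smoothing:* Take $k_1$ steps on the fine problem, ending at $\bar x_h$.
- *Recursion:*
  - Set $y_0=I_h^H\bar x_h$.
  - For $j=0,\ldots,m-1$, compute
    $$\bar v_j=\nabla f_H(y_j)-I_h^H\nabla f_h\bigl(\bar x_h+I_H^h(y_j-y_0)\bigr),$$
    and let $y_{j+1}$ minimize $f_H(y)-\bar v_j^Ty$ over $\Omega$. Do no smoothing and make no descent test inside this loop.
  - Search along $I_H^h(y_m-y_0)$. Accept a feasible point that is no worse than those given by the step lengths $0$ and $1$.
- *Post-smoothing:* Take $k_2$ steps on the fine problem.

The recursion step as a whole never increases $f_h$. That is the only property of it used in the unconstrained convergence argument of [14], so the protection against a poor coarse model is retained.

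When B1–B3 hold and

$$m\ge\frac{\log\bigl(12\kappa/(1-2\epsilon)^2\bigr)}{\log(1/(2\epsilon))},$$

Theorem 6 shows that the unit step achieves at least half the decrease of the best feasible coarse correction, whichever smoother is used. The augmented-Lagrangian and $\ell_1$ merit functions both equal $f_h$ at feasible points, so neither increases under this step. By Theorem 5, for fixed $\epsilon$ the coefficient of $\log\kappa$ in this choice of $m$ cannot be reduced.
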